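\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,bm,booktabs,tabularx}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}

\title{A Short Proof of the Functional Central Limit Theorem for Urn Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Urn Bandit (UNB) process samples each arm with probability proportional to its accumulated reward. Yang, Yan and Jiang proved a stable functional central limit theorem (FCLT) for its mean estimators, allowing batches, correlated arms and drifting reward distributions. The main obstacle is that the sample sizes are random and grow at different polynomial rates, which earlier arguments reach through a sequence of cruder estimates. We give a short proof of the full theorem that needs no such sequence. The increments of the reciprocal of an arm's return telescope, and one application of the Cauchy--Schwarz inequality turns this into an $L^2$ bound that yields all the exact rates at once. The FCLT then follows from one covariance computation and the classical martingale central limit theorem. We also derive the Brownian limit in information time on which sequential testing rests.
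\end{abstract}

\section{Introduction}\label{sec1}

An adaptive experiment shifts observations toward the treatments that look best, and its analyst often wishes to stop as soon as the evidence is clear. Group sequential boundaries permit this when the test statistic behaves like a Brownian motion on a suitable time scale \citep{Lan1983,Jennison2000}. \citet{Zhu2010} obtained such a limit for response-adaptive designs with fixed interior allocation targets.

Randomly reinforced urns have no such targets, since they eventually assign almost every observation to the best arms. For two arms and bounded reinforcement, \citet{May2009} showed that the inferior arm receives on the order of $n^{\mu_2/\mu_1}$ observations, and that the sample means remain asymptotically normal. \citet{Zhang2008} treated many arms under weak moment conditions, by a branching process embedding for identically distributed rewards and by supermartingales otherwise. \citet{Yang2024} allowed several draws per stage.

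More recently, \citet{Yang2026} introduced the UNB process and proved a joint FCLT for its mean estimators (their Theorem 4.1), from which they derived sequential tests. The theorem depends on the exact growth rate of every arm. To find that rate for an arm with return $R_t$ and selection probability $Z_t$, one has to control the second-order series $\sum_t Z_t/R_t^2$. The martingale proofs of \citet{May2009}, \citet{Zhang2008} and \citet{Yang2024} first establish a rough polynomial lower bound on $R_t$, and then return to the urn for the exact rate.

We observe that this series can be bounded before anything is known about the urn. Up to a constant, the expectation of its $t$th term is at most that of $1/R_t-1/R_{t+1}$, and these differences telescope. The contributions are the following.

(i) We obtain the exact rates in one pass (Theorem \ref{rates}), using only this bound, the convergence of $L^2$-bounded martingales and Kronecker's lemma. There is no preliminary lower bound, stopping argument, truncation or comparison between pairs of arms.

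(ii) We prove the FCLT under the original hypotheses on the process (Theorem \ref{main}). The complete proof consists of Lemma \ref{key} and Sections \ref{pfrates} and \ref{pfmain}. It uses no earlier result about urns.

(iii) We deduce the Brownian limit of the studentized statistic (Theorem \ref{brown}).

Several ingredients are borrowed. Taking logarithms of the returns follows \citet{May2009}, who build on \citet{Pemantle1999}. The closest argument is that of \citet[Section 4]{Zhang2008}, who compare all arms with a common clock, as we do, and who also use the reciprocal of the return, inside an exponential supermartingale. Scaling each arm by a deterministic power of $n$ before applying a martingale central limit theorem is also their method. Our simplification is the telescoping bound and the removal of the steps it makes unnecessary; see Table \ref{tab}. The proofs of \citet{Yang2026} are in a supplement that we have not consulted, so for that paper the table lists the intermediate results that it states.

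Section \ref{sec2} describes the process and its allocation rates, Section \ref{sec3} states the FCLT, and Section \ref{sec4} turns to sequential tests. A discussion follows in Section \ref{sec5}. Appendix \ref{appA} contains the technical results and Appendix \ref{appB} the proofs of the theorems.

\begin{table}[h]
\centering\footnotesize
\caption{Steps leading to the exact growth rates.}\label{tab}
\begin{tabularx}{\linewidth}{lX}
\toprule
\citet{May2009} & Infinite sampling; convergence of proportions; polynomial lower bounds; convergence of a logarithmic ratio.\\
\citet{Zhang2008} & Two exponential supermartingales; a truncated strong law; infinite sampling; polynomial lower bounds; a second pass.\\
\citet{Yang2024} & Divergence of returns; convergence of proportions; concentration on the best arms; polynomial lower bounds; pairwise ratios.\\
\citet{Yang2026} & Infinite sampling and consistency; linear total return; vanishing of inferior arms; pairwise ratios (Lemmas A.1--A.4), leading to Theorems 2.1, 2.3 and 2.4.\\
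This paper & One telescoping bound, followed by one pass.\\
\bottomrule
\end{tabularx}
\end{table}

\section{Urn Bandit Process and Allocation Rates}\label{sec2}

\subsection{The UNB Process}

There are $d$ arms, with fixed initial returns $R_{0k}>0$. Write $R_{nk}$ for the return of arm $k$ after stage $n$, and put
\[
T_n=\sum_{k=1}^dR_{nk},\qquad Z_{nk}=R_{nk}/T_n,\qquad {\bf Z}_n=(Z_{n1},\dots,Z_{nd}).
\]
Given the history $\F_{n-1}$, stage $n$ draws ${\bf X}_n=(X_{n1},\dots,X_{nd})\sim{\rm Multinomial}(N_n,{\bf Z}_{n-1})$. The batch sizes $N_n$ are $\F_{n-1}$-measurable positive integers, bounded by a constant $\bar N$ and converging to a constant $N$. Thus $N_n=N$ eventually.

The potential rewards ${\bm\xi}_n^{(q)}=(\xi_{n1,q},\dots,\xi_{nd,q})\in[0,\infty)^d$ are i.i.d.\ in $q\ge1$ and independent of $\G_{n-1}=\sigma(\F_{n-1},{\bf X}_n)$. Their coordinates may be dependent, and their law may change with $n$. The returns and sample sizes evolve by
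\[
U_{nk}=\sum_{q=1}^{X_{nk}}\xi_{nk,q},\qquad R_{nk}=R_{n-1,k}+U_{nk},\qquad S_{nk}=\sum_{t=1}^nX_{tk}.
\]
Here $\F_n$ is generated by the draws and potential rewards up to stage $n$, and $\F_\infty=\sigma(\bigcup_n\F_n)$. The means and covariances satisfy
\[
\mu_{k,n}=\E\xi_{nk,1}\to\mu_k>0,\qquad C_{ks,n}={\rm Cov}(\xi_{nk,1},\xi_{ns,1})\to C_{ks},\qquad \sigma_k^2=C_{kk}.
\]
Set $\mu^*=\max_k\mu_k$ and $\gamma_k=\mu_k/\mu^*$, and let $\I=\{k:\gamma_k=1\}$ be the set of optimal arms. The assumptions are numbered as in \citet{Yang2026}.

\begin{assumption}\label{a1}
$\sup_{n,k}\E\xi_{nk,1}^3<\infty$.
\end{assumption}
\begin{assumption}\label{a2}
There is $\epsilon>0$ such that $\mu_{k,n}-\mu_k=O(n^{-\epsilon})$ for every $k$.
\end{assumption}
\begin{assumption}\label{a3}
$\mu_{k,n}-\mu_k=o(n^{-\gamma_k/2})$ for every $k$.
\end{assumption}

Assumption \ref{a3} implies Assumption \ref{a2}.

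\begin{remark}
Nonnegative rewards and positive limiting means are tacit in \citet{Yang2026}. The former make ${\bf Z}_n$ a probability vector, and the latter are used in their Lemmas A.2 and A.4. Positive initial returns produced by a burn-in period are covered by conditioning on them.
\end{remark}

\subsection{Growth of the Sample Sizes}

We write $a_n\sim b_n$ when $a_n/b_n\to1$.

\begin{theorem}\label{rates}
Let Assumptions \ref{a1} and \ref{a2} hold. There are $\F_\infty$-measurable random variables $c_k\in(0,\infty)$ such that, almost surely, for every arm $k$,
\begin{equation}\label{eqrates}
S_{nk}\sim c_kn^{\gamma_k},\qquad R_{nk}\sim\mu_kS_{nk},\qquad NZ_{nk}\sim\gamma_kc_kn^{\gamma_k-1}.
\end{equation}
\end{theorem}

In particular, $Z_{nk}\to Z_k$, where $Z_k=c_k/N>0$ for $k\in\I$ and $Z_k=0$ otherwise. Theorems 2.1, 2.3 and 2.4 and Corollary 2.2 of \citet{Yang2026} can all be read off from \eqref{eqrates}.

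\section{Asymptotic Theory of the Mean Estimators}\label{sec3}

The estimator of $\mu_k$ is $\hat\mu_{k,n}=R_{nk}/S_{nk}$, which is strongly consistent by \eqref{eqrates}. Its cumulative deviation is
\[
L_{nk}=R_{nk}-\mu_kS_{nk},
\]
which equals $S_{nk}(\hat\mu_{k,n}-\mu_k)$ once arm $k$ has been sampled. For $(X,Y,N-X-Y)\sim{\rm Multinomial}(N;x,y,1-x-y)$, put
\[
f(N,x,y)=\frac{\E[X\wedge Y]}{N\sqrt{xy}},
\]
with $f=0$ when $xy=0$. The numerator is a polynomial bounded by $\E[XY]\le N^2xy$, so $f$ is continuous. Define the random matrix ${\bm\Sigma}$ by
\[
\Sigma_{kk}=\sigma_k^2,\qquad \Sigma_{ks}=C_{ks}f(N,Z_k,Z_s)\quad(k\ne s).
\]
An off-diagonal entry vanishes unless both arms are optimal.

Recall that $Y_n\to Y$ \emph{stably} if $Y_n\to Y$ in law under $\PP(\,\cdot\mid A)$ for every $A\in\F_\infty$ of positive probability, with $Y$ defined on an extension of the probability space. The main result is Theorem 4.1 of \citet{Yang2026}.

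\begin{theorem}[Stable FCLT]\label{main}
Let Assumptions \ref{a1} and \ref{a3} hold, and define
\[
{\bf M}_n(r)=\left(\frac{L_{\lfloor nr\rfloor,1}}{\sqrt{S_{n1}}},\dots,\frac{L_{\lfloor nr\rfloor,d}}{\sqrt{S_{nd}}}\right)^{\!\top},\qquad 0\le r\le1,
\]
with an arbitrary value while some $S_{nk}$ is zero. Then ${\bf M}_n\to{\bf G}$ stably in $\mathcal D([0,1],\mathbb R^d)$. Given $\F_\infty$, the process ${\bf G}$ is continuous, centered and Gaussian, with independent increments and
\[
{\rm Cov}({\bf G}(r)\mid\F_\infty)={\bf D}(r){\bm\Sigma}{\bf D}(r),\qquad {\bf D}(r)={\rm diag}(r^{\gamma_1/2},\dots,r^{\gamma_d/2}).
\]
\end{theorem}

Since $\Sigma_{ks}=0$ whenever $\gamma_k\ne\gamma_s$, the limit can be realized as $G_k(r)=({\bm\Sigma}^{1/2}{\bf W})_k(r^{\gamma_k})$, where ${\bf W}$ is a standard $d$-dimensional Brownian motion independent of $\F_\infty$. Taking $r=1$ gives the joint central limit theorem of \citet[Theorem 3.1]{Yang2026}. Their FCLT also lists a condition on the function under test, which is needed only in the next section.

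\section{Sequential Tests under the UNB Process}\label{sec4}

Consider a test about $h({\bm\mu})$, where $h$ depends only on the coordinates in a set $\mathcal T_h$. Put $\gamma=\min_{k\in\mathcal T_h}\gamma_k$, and let $J=\{k\in\mathcal T_h:\gamma_k=\gamma\}$ be the most slowly sampled of these arms.

\begin{assumption}\label{a4}
The function $h$ is $C^1$ near ${\bm\mu}$, and some $k\in J$ has $\partial_kh({\bm\mu})\ne0$ and $\sigma_k>0$.
\end{assumption}

The condition $\sigma_k>0$ makes explicit the nondegeneracy presupposed by studentization. For all $k,s$, including $k=s$, let $A_{ks,n}=\sum_{t\le n}X_{tk}\wedge X_{ts}$ and
\[
\hat q_{ks,n}=\frac1{1\vee A_{ks,n}}\sum_{t\le n}\sum_{q\le X_{tk}\wedge X_{ts}}\xi_{tk,q}\xi_{ts,q},\qquad
\hat C_{ks,n}=\hat q_{ks,n}-\hat\mu_{k,n}\hat\mu_{s,n}.
\]
Let $\hat Z_{k,n}=n^{-1}\sum_{t\le n}X_{tk}/N_t$. Substituting these estimators in ${\bm\Sigma}$ gives $\widehat{\bm\Sigma}_n$, and the variance of $h(\hat{\bm\mu}_n)$ is estimated by
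\[
\hat\sigma_{h,n}^2=\sum_{k,s\in\mathcal T_h}\frac{\partial_kh(\hat{\bm\mu}_n)\,\partial_sh(\hat{\bm\mu}_n)}{\sqrt{S_{nk}S_{ns}}}\,[\widehat{\bm\Sigma}_n]_{ks}.
\]
For an information fraction $\tau\in[0,1]$, set
\[
B_n(\tau)=\sqrt\tau\;\frac{h(\hat{\bm\mu}_m)-h({\bm\mu})}{\hat\sigma_{h,m}},\qquad m=\lfloor n\tau^{1/\gamma}\rfloor,
\]
with $B_n(\tau)=0$ where the ratio is undefined.

\begin{theorem}\label{brown}
Let Assumptions \ref{a1}, \ref{a3} and \ref{a4} hold. Then $n^\gamma\hat\sigma^2_{h,n}$ converges almost surely to a limit in $(0,\infty)$, and $B_n$ converges stably in $\mathcal D([0,1])$ to a standard Brownian motion independent of $\F_\infty$.
\end{theorem}

This gives Lemma 4.2 and Theorem 4.3 of \citet{Yang2026}. When $h({\bm\mu})=0$, the statistics $B_n(\tau_i)/\sqrt{\tau_i}$ at fixed fractions $0<\tau_1<\dots<\tau_K\le1$ are therefore asymptotically Gaussian with covariances $\sqrt{\tau_i/\tau_j}$ for $i\le j$. This is the joint law for which group sequential boundaries are computed.

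\section{Discussion}\label{sec5}

Proportional sampling means that an arm's expected relative gain is its mean reward multiplied by a factor common to all arms. The telescoping bound shows that the fluctuations around these gains have a convergent sum, and the polynomial rates follow. The proof of Theorem \ref{rates} uses only bounded second moments and $\sum_n|\mu_{k,n}-\mu_k|/n<\infty$. It does rely on second moments, so it does not replace the finer analysis of \citet{Zhang2008} for single draws with heavier tails.

\appendix

\section{Technical results}\label{appA}

Write $\E_t=\E[\,\cdot\mid\F_{t-1}]$, and let $K$ denote a deterministic constant that may change from line to line. Put $\Delta_{tk}=U_{tk}-\mu_{k,t}X_{tk}$. Conditioning first on $\G_{t-1}$ gives
\begin{equation}\label{mom}
\E_tU_{tk}=\mu_{k,t}N_tZ_{t-1,k},\qquad \E_t\Delta_{tk}=0,\qquad \E_t[\Delta_{tk}\Delta_{ts}]=C_{ks,t}\,\E_t[X_{tk}\wedge X_{ts}].
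\end{equation}
Both $U_{tk}$ and $\Delta_{tk}$ are sums of $X_{tk}\le\bar N$ terms, and $\E_tX_{tk}\le\bar NZ_{t-1,k}$. Hence Assumption \ref{a1} gives
\begin{equation}\label{bd}
\E_tU_{tk}^j+\E_t|\Delta_{tk}|^j\le KZ_{t-1,k},\qquad j=1,2,3.
\end{equation}

\begin{lemma}[Telescoping bound]\label{key}
Under Assumption \ref{a1}, every arm $k$ satisfies
\[
\E\sum_{t\ge1}\frac{Z_{t-1,k}}{R_{t-1,k}^2}<\infty.
\]
\end{lemma}

\begin{proof}
Drop $k$ from $U$, $R$ and $Z$, and take $t$ so large that $\mu_{k,t}\ge\mu_k/2$. By \eqref{mom} and the Cauchy--Schwarz inequality,
\[
\Big(\frac{\mu_kZ_{t-1}}2\Big)^2\le(\E_tU_t)^2\le\E_t\Big[\frac{U_t}{R_{t-1}R_t}\Big]\,\E_t[U_tR_{t-1}R_t].
\]
The last factor equals $R_{t-1}^2\E_tU_t+R_{t-1}\E_tU_t^2$. It is at most $KZ_{t-1}R_{t-1}^2$, by \eqref{bd} and $R_{t-1}\ge R_0$. Therefore
\[
\frac{Z_{t-1}}{R_{t-1}^2}\le K\,\E_t\Big[\frac1{R_{t-1}}-\frac1{R_t}\Big].
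\]
The expectations of the right-hand sides sum to at most $K/R_0$. Each of the finitely many omitted terms is at most $R_0^{-2}$.
\end{proof}

We also use four textbook facts. The last is needed only for Theorem \ref{brown}.

\begin{itemize}
\item[(F1)] Let $(\zeta_{nt})_{t\le n}$ be real square-integrable martingale differences for $(\F_t)$. If $\sum_t\E_t\zeta_{nt}^2\to\eta^2$ and $\sum_t\E_t|\zeta_{nt}|^3\to0$ in probability, then $\sum_t\zeta_{nt}$ converges stably to a variable with conditional law $\mathcal N(0,\eta^2)$ given $\F_\infty$ (\citealp[Corollary 3.1]{Hall1980}; \citealp[Theorem 6.1]{Hausler2015}).

\item[(F2)] A sequence of square-integrable $\mathbb R^d$-valued martingales starting at zero is tight in the Skorokhod space if the traces of their predictable covariations converge locally uniformly, almost surely, to a continuous process \citep[Theorem VI.4.13]{Jacod2003}. We regard processes on $[0,1]$ as constant after time $1$.

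\item[(F3)] If $Y_n\to Y$ stably, $\eta_n\to\eta$ in probability and $\eta$ is $\F_\infty$-measurable, then $(Y_n,\eta_n)\to(Y,\eta)$ stably \citep[Chapter 3]{Hausler2015}.

\item[(F4)] For $1\le p\le2$, a martingale converges almost surely on the event that the conditional $p$th absolute moments of its increments are summable \citep[Theorem 2.17]{Hall1980}.
\end{itemize}

The next lemma, too, serves only for Theorem \ref{brown}.

\begin{lemma}\label{plug}
Under Assumptions \ref{a1} and \ref{a2}, $\widehat{\bm\Sigma}_n\to{\bm\Sigma}$ almost surely.
\end{lemma}

\begin{proof}
Fix $k,s$, and write $a_t=X_{tk}\wedge X_{ts}$ and $A_t=A_{ks,t}$. Both are $\G_{t-1}$-measurable. The variables
\[
\eta_t=\sum_{q\le a_t}\big(\xi_{tk,q}\xi_{ts,q}-\E[\xi_{tk,1}\xi_{ts,1}]\big)
\]
are martingale differences for $(\G_t)$, with $\E[|\eta_t|^{3/2}\mid\G_{t-1}]\le Ka_t$. Since $\sum_ta_t(1\vee A_t)^{-3/2}\le\sum_{j\ge1}j^{-3/2}$, the series $\sum_t\eta_t/(1\vee A_t)$ converges by (F4). If $A_n\to\infty$, Kronecker's lemma gives $\hat q_{ks,n}\to C_{ks}+\mu_k\mu_s$, and so $\hat C_{ks,n}\to C_{ks}$ by Theorem \ref{rates}. Otherwise $\hat q_{ks,n}$ is eventually constant, and $\hat C_{ks,n}$ stays bounded.

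Theorem \ref{rates} also gives $\hat Z_{k,n}\to Z_k$, and $A_n\to\infty$ when $k=s$. Let $k\ne s$. If $f(N,Z_k,Z_s)=0$, boundedness of $\hat C_{ks,n}$ suffices. If $f(N,Z_k,Z_s)>0$, then $\E_ta_t$ has a positive limit, so $A_n\to\infty$ by the strong law for bounded martingale differences.
\end{proof}

\section{Proofs of the theorems}\label{appB}

Asymptotic relations hold almost surely unless another mode of convergence is named.

\subsection{Proof of Theorem \ref{rates}}\label{pfrates}

Put $V_{tk}=U_{tk}/R_{t-1,k}$. By \eqref{bd} and Lemma \ref{key}, both $\sum_tV_{tk}^2$ and $\sum_t(\Delta_{tk}/R_{t-1,k})^2$ have finite expectation. Hence the three series
\begin{equation}\label{series}
\sum_tV_{tk}^2,\qquad\sum_t(V_{tk}-\E_tV_{tk}),\qquad\sum_t\frac{\Delta_{tk}}{R_{t-1,k}}
\end{equation}
converge, the last two as $L^2$-bounded martingales. Now $R_{tk}/R_{t-1,k}=1+V_{tk}$, and $0\le v-\log(1+v)\le v^2/2$ for $v\ge0$. Also $\E_tV_{tk}=\mu_{k,t}N_t/T_{t-1}$ by \eqref{mom}. The first two series therefore show that
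\begin{equation}\label{log}
\log R_{nk}-\sum_{t\le n}\frac{\mu_{k,t}N_t}{T_{t-1}}\quad\text{has a finite limit.}
\end{equation}
The rest of the proof is pathwise.

The clock $H_n=\sum_{t\le n}N_t/T_{t-1}$ diverges. Indeed, if it were bounded, \eqref{log} would make every $R_{nk}$ bounded. Then $T_n$ would be bounded, which forces $H_n\to\infty$. By \eqref{log} again, $R_{nk}\to\infty$ for every $k$, and hence $S_{nk}\to\infty$. Kronecker's lemma, applied to the third series in \eqref{series}, gives $\sum_{t\le n}\Delta_{tk}=o(R_{nk})$. Thus
\[
R_{nk}\sim\sum_{t\le n}\mu_{k,t}X_{tk}\sim\mu_kS_{nk}.
\]

Since $\sum_kS_{nk}\ge n$, it follows that $\liminf_n T_n/n>0$. Assumption \ref{a2} then gives $\sum_t|\mu_{k,t}-\mu_k|N_t/T_{t-1}<\infty$, so \eqref{log} becomes
\[
R_{nk}\sim w_ke^{\mu_kH_n}\qquad\text{for some }w_k\in(0,\infty).
\]
Put $w=\sum_{k\in\I}w_k$. The optimal arms dominate sums over $k$, so
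\[
T_n\sim we^{\mu^*H_n}\sim\mu^*\sum_kS_{nk}\sim\mu^*Nn.
\]
Eliminating $H_n$ yields $R_{nk}\sim w_k(\mu^*Nn/w)^{\gamma_k}$. Dividing by $\mu_k$ and by $T_n$ proves \eqref{eqrates}, with $c_k=w_k(\mu^*N/w)^{\gamma_k}/\mu_k$. \qed

\subsection{Proof of Theorem \ref{main}}\label{pfmain}

\emph{Step 1: reduction to a martingale.} We have
\begin{equation}\label{dec}
L_{mk}=R_{0k}+\sum_{t\le m}\Delta_{tk}+\sum_{t\le m}(\mu_{k,t}-\mu_k)X_{tk}.
\end{equation}
By Assumption \ref{a3} and \eqref{eqrates}, $\mu_{k,t}-\mu_k=o(S_{tk}^{-1/2})$. Since $\sum_{t\le n}X_{tk}/\sqrt{1\vee S_{tk}}\le2\sqrt{S_{nk}}$ and $S_{nk}\to\infty$,
\begin{equation}\label{bias}
R_{0k}+\sum_{t\le n}|\mu_{k,t}-\mu_k|X_{tk}=o(\sqrt{S_{nk}}).
\end{equation}
Define the martingale ${\bf Y}_n(r)=\sum_{t\le nr}{\bf y}_{nt}$, where ${\bf y}_{nt}=(n^{-\gamma_k/2}\Delta_{tk})_{k\le d}$. Uniformly in $r\in[0,1]$,
\[
M_{nk}(r)=(n^{\gamma_k}/S_{nk})^{1/2}\,Y_{nk}(r)+o(1),
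\]
and the prefactor tends to $c_k^{-1/2}$. By (F3), it suffices to prove that ${\bf Y}_n\to{\bf Y}=(\sqrt{c_k}\,G_k)_{k\le d}$ stably.

\medskip
\emph{Step 2: conditional moments.} Put $\gamma_{ks}=(\gamma_k+\gamma_s)/2$. We claim that
\begin{equation}\label{cov}
t^{1-\gamma_{ks}}\,\E_t[\Delta_{tk}\Delta_{ts}]\to\gamma_{ks}\sqrt{c_kc_s}\,\Sigma_{ks}.
\end{equation}
By \eqref{mom}, we need only evaluate $\E_t[X_{tk}\wedge X_{ts}]$, which we do with \eqref{eqrates}.
\begin{itemize}
\item If $k=s$, it equals $N_tZ_{t-1,k}\sim\gamma_kc_kt^{\gamma_k-1}$.
\item If $k\ne s$ and both arms are optimal, it tends to $N\sqrt{Z_kZ_s}\,f(N,Z_k,Z_s)=\sqrt{c_kc_s}\,f(N,Z_k,Z_s)$.
\item Otherwise $k\ne s$, $\gamma_{ks}<1$ and $\Sigma_{ks}=0$. It is then at most
\[
\E_t[X_{tk}X_{ts}]\le\bar N^2Z_{t-1,k}Z_{t-1,s}=O(t^{2\gamma_{ks}-2})=o(t^{\gamma_{ks}-1}).
\]
\end{itemize}
This proves \eqref{cov}. Summing over $t\le nr$ shows that, uniformly in $r\in[0,1]$,
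\begin{equation}\label{bracket}
\langle{\bf Y}_n\rangle(r):=\sum_{t\le nr}\E_t[{\bf y}_{nt}{\bf y}_{nt}^\top]\to{\bf Q}(r):=\big(\sqrt{c_kc_s}\,\Sigma_{ks}\,r^{\gamma_{ks}}\big)_{k,s}.
\end{equation}
In particular ${\bm\Sigma}$ is positive semidefinite, so ${\bf G}$ is well defined, and ${\bf Q}(r)={\rm Cov}({\bf Y}(r)\mid\F_\infty)$. Moreover, \eqref{bd} and \eqref{eqrates} give
\begin{equation}\label{lyap}
\sum_{t\le n}\E_t\|{\bf y}_{nt}\|^3\le K\sum_kn^{-3\gamma_k/2}\sum_{t\le n}Z_{t-1,k}=\sum_kO(n^{-\gamma_k/2})\to0.
\end{equation}

\medskip
\emph{Step 3: convergence.} Fix finitely many times $r_i$ and vectors ${\bf u}_i$. The variable $\sum_i{\bf u}_i^\top{\bf Y}_n(r_i)$ is the sum of the martingale differences $\zeta_{nt}=\sum_i\mathbb I\{t\le nr_i\}{\bf u}_i^\top{\bf y}_{nt}$. By \eqref{bracket},
\[
\sum_t\E_t\zeta_{nt}^2\to\sum_{i,j}{\bf u}_i^\top{\bf Q}(r_i\wedge r_j){\bf u}_j={\rm Var}\Big(\sum_i{\bf u}_i^\top{\bf Y}(r_i)\Bigm|\F_\infty\Big),
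\]
and \eqref{lyap} gives the third-moment condition in (F1). Let $A\in\F_\infty$ have positive probability. By (F1) and the Cram\'er--Wold device, the finite-dimensional laws of ${\bf Y}_n$ converge to those of ${\bf Y}$ under $\PP(\,\cdot\mid A)$. By \eqref{bracket} and (F2), the sequence $({\bf Y}_n)$ is tight under $\PP$, and hence under $\PP(\,\cdot\mid A)$. Thus ${\bf Y}_n\to{\bf Y}$ stably. \qed

\subsection{Proof of Theorem \ref{brown}}

Put $b_k=\partial_kh({\bm\mu})/c_k$. Theorem \ref{rates} and Lemma \ref{plug} give
\[
m^\gamma\hat\sigma_{h,m}^2\to v:=\sum_{k,s\in J}b_kb_s\sqrt{c_kc_s}\,\Sigma_{ks}.
\]
If $\gamma<1$, then $v=\sum_{k\in J}b_k^2c_k\sigma_k^2>0$. If $\gamma=1$, then $v$ is the average, over ${\bf x}\sim{\rm Multinomial}(N;Z_1,\dots,Z_d)$, of
\[
\sum_{q=1}^N\ \sum_{k,s\in J:\ x_k,x_s\ge q}b_kb_sC_{ks}\ \ge\ 0.
\]
For the arm $k$ in Assumption \ref{a4}, the outcome $x_k=N$ has probability $Z_k^N>0$ and gives the value $Nb_k^2\sigma_k^2>0$. So $v>0$ in both cases.

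Let $m=\lfloor n\tau^{1/\gamma}\rfloor\ge1$, so that $\sqrt\tau=(m/n)^{\gamma/2}(1+O(1/m))$. The mean value theorem and \eqref{eqrates} give
\begin{equation}\label{lin}
B_n(\tau)=n^{-\gamma/2}\sum_{k\in\mathcal T_h}\big(b_kv^{-1/2}+o(1)\big)\,m^{\gamma-\gamma_k}L_{mk},
\end{equation}
where $o(1)$ tends to zero as $m\to\infty$, uniformly in $n$ and $\tau$.

For $k\in\mathcal T_h\setminus J$, put $\beta=\gamma_k-\gamma/2>\gamma_k/2$. Then $\sum_tt^{-2\beta}\E_t\Delta_{tk}^2<\infty$ by \eqref{cov}. By (F4), Kronecker's lemma, \eqref{dec} and \eqref{bias}, we get $L_{mk}=o(m^\beta)$, that is, $m^{\gamma-\gamma_k}L_{mk}=o(m^{\gamma/2})$. Consequently the process $B_n^*(\tau)=(vn^\gamma)^{-1/2}\sum_{k\in J}b_kL_{mk}$ satisfies, for all large $m$,
\[
|B_n(\tau)-B_n^*(\tau)|\le\varepsilon_m\Big(1+n^{-\gamma/2}\sum_{k\in J}\max_{j\le n}|L_{jk}|\Big),\qquad\varepsilon_m\to0.
\]
The factor in parentheses is bounded in probability by Theorem \ref{main} and \eqref{eqrates}. For fixed $\ell$, both $B_n$ and $B_n^*$ are $O(n^{-\gamma/2})$ uniformly on $\{\tau:m\le\ell\}$. Letting $n\to\infty$ and then $\ell\to\infty$ shows that $\sup_\tau|B_n(\tau)-B_n^*(\tau)|\to0$ in probability.

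Finally, Theorem \ref{main} and (F3) show that $B_n^*$ converges stably to
\[
\tau\mapsto v^{-1/2}\sum_{k\in J}b_k\sqrt{c_k}\,G_k(\tau^{1/\gamma}).
\]
Given $\F_\infty$, this process is continuous, centered and Gaussian, with independent increments and variance $\tau$. It is therefore a standard Brownian motion independent of $\F_\infty$. \qed

\end{document}
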